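\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Constant payoff: enforcement and tolerance]{Constant payoff in zero-sum stochastic games: enforcement by one player and the exact tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a zero-sum stochastic game with bounded payoffs, an arbitrary state space, countably supported transitions, and observed states and moves. We prove that if the finite horizon values converge uniformly, each player has a single nearly optimal strategy that keeps the expected payoff nearly constant over time against every nearly best reply, together with a pathwise form of this property. For finite games we determine exactly which optimality errors guarantee a constant payoff for arbitrary pairs of strategies.
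\end{abstract}

\maketitle

\section{Presentation}

Consider a two-person zero-sum stochastic game with a set of states $S$, nonempty sets of moves $I(s)$ and $J(s)$, payoffs $g(s,i,j)\in[0,1]$ and transitions $q(s,i,j)\in\Delta(S)$. The sets are arbitrary. The symbol $\Delta(\cdot)$ denotes the probabilities with countable support, so no question of measurability arises.

At stage $m$ both players know the history $h_m=(s_1,i_1,j_1,\dots,s_m)$. Their strategies $\sigma$ and $\tau$ select mixed moves $x_m\in\Delta(I(s_m))$ and $y_m\in\Delta(J(s_m))$. Player 1, the maximizer, receives $g_m=g(s_m,i_m,j_m)$, and $s_{m+1}$ has law $q(s_m,i_m,j_m)$. The $n$ stage game $G_n(s)$ starts from $s_1=s$ and has payoff
$$
\gamma_n(s,\sigma,\tau)=\frac1n\,\E^s_{\sigma,\tau}\sum_{m=1}^n g_m .
$$

Let $V_0=0$ and $V_n=\Psi(V_{n-1})$, where
$$
\Psi(f)(s)=\sup_{x\in\Delta(I(s))}\ \inf_{y\in\Delta(J(s))}\ \sum_{i,j}x(i)y(j)\big[g(s,i,j)+q(s,i,j)\cdot f\big].
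$$
We assume throughout that $\sup$ and $\inf$ commute for $f=V_0,V_1,\dots$. This is automatic if in each state one of the players has finitely many moves. By backward induction $v_n=V_n/n$ is then the value of $G_n$. The game is {\bf regular} if $v_n$ converges to some $v$ in the supremum norm $\|\cdot\|$.

Dynamic programming is the case where the transitions are deterministic and player 2 has a single move. There Sorin, Venel and Vigeral \cite[Theorem 3.1]{SVV} proved that regularity implies their property {\bf P}: for $n$ large, every $\eps$-optimal play in $G_n(s)$ satisfies
$$
\Big|\frac1n\sum_{m=1}^{[tn]}g_m-tv(s)\Big|\le3\eps,\qquad \forall t\in[0,1],
$$
where $[\cdot]$ is the integer part. They also showed that with two players this can fail for a pair of optimal strategies.

We will prove that their theorem nevertheless extends to all regular games as above, in the form of the following property {\bf Q} of a function $v:S\to[0,1]$.

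\medskip
For each $\eps>0$ and all $n$ large enough, player 1 has a strategy $\sigma$ such that for every state $s$ and {\it every} strategy $\tau$, with $\delta=\gamma_n(s,\sigma,\tau)-v(s)$,
\begin{equation}\label{Q1}
-\eps\le\frac1n\,\E^s_{\sigma,\tau}\sum_{m=1}^{[tn]}g_m-tv(s)\le\delta+\eps,\qquad\forall t\in[0,1],
\end{equation}
\begin{equation}\label{Q2}
\E^s_{\sigma,\tau}\max_{k\le n}\Big|\frac1n\sum_{m=1}^{k}\big(g_m-v(s_m)\big)\Big|\le\delta+\eps .
\end{equation}
The same holds for player 2, with $1-g$ and $1-v$ in place of $g$ and $v$.
\medskip

Thus $\sigma$ guarantees $v-\eps$, and player 2 cannot move the accumulated payoff away from $tv(s)$ by more than $\eps$ plus the amount $\delta$ that he gives up. Inequality (\ref{Q2}) concerns realized payoffs: against a nearly best reply they follow the current value on most plays.

A second question is how close to optimal {\it two arbitrary} strategies must be for the payoff to be constant. Section 5 gives the exact answer for the class of finite games.

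\section{Examples and comments}

1) Property {\bf Q} contains {\bf P}. In a regular dynamic programming problem, apply (\ref{Q1}) to the only strategy of player 2. An $\eps$-optimal play has $\gamma_n\ge v(s)-2\eps$ for $n$ large, hence $\frac1n\sum_{m\le[tn]}g_m-tv(s)\in[-3\eps,\eps]$.

2) It is conjectured in \cite[Section 5.4]{SVV} that a regular game has {\it some} pair of $\eps$-optimal strategies with a nearly constant expected payoff. For the games considered here this follows from {\bf Q}, which says more. One strategy works against all opponents at once, the opponent need only be a nearly best reply to it, and the realized payoffs are controlled.

3) Earlier positive results for two players concern special classes. Absorbing games are treated by Sorin and Vigeral \cite{SV} and by Oliu-Barton \cite{OB}. For finite games, Catoni, Oliu-Barton and Ziliotto \cite{COZ} proved that all pairs of exactly optimal strategies in the discounted game give an asymptotically constant payoff. Ragel and Ziliotto \cite{RZ} constructed, again for finite games, an asymptotically optimal Markov pair in $G_n$ with this property.

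4) A suitable pair also exists whenever the game has a uniform value \cite[Section 1.3]{RZ}. However, regularity does not imply the existence of a uniform value, even with one player (Monderer and Sorin \cite{MS}).

5) The strategy built in Section 3 uses the past payoffs. So there is no conflict with the Big Match without signals, which is used in \cite[Section 5.1]{SVV} to show the need for optimality on both sides.

6) One cannot replace $v(s_m)$ by $v(s)$ in (\ref{Q2}): consider a fair lottery between the absorbing payoffs 0 and 1. The coefficient 1 of $\delta$ in (\ref{Q1}) cannot be lowered, as $t=1$ shows.

\section{Main result}

\begin{theo}\label{main}
A game as in Section 1 is regular with limit $v$ if and only if $v$ has property {\bf Q}.
\end{theo}

The proof for one player in \cite{SVV} uses two facts: $v$ is monotone along feasible plays (Lehrer and Sorin \cite{LS}), and $v$ bounds the average payoff on every long interval. With two players neither holds for all plays. The next lemma shows that one player can enforce both approximately. Write
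$$
N=\max_{0\le k\le l\le n}\ \frac1n\sum_{m=k+1}^{l}\big(v(s_m)-g_m\big)\ \ge 0 .
$$

\begin{lem}\label{enforce}
Assume that the game is regular and let $0<a\le1/3$. For $n$ large enough, player 1 has a strategy $\sigma$ such that for every $s$ and $\tau$:

a) there is a submartingale $(Y_m)_{m\le n+1}$ with $Y_1=v(s)$ and $|Y_m-v(s_m)|\le3a$ for all $m$, on every play;

b) $\E^s_{\sigma,\tau}N\le3a$.
\end{lem}

Player 1 plays as in a game with a fictitious horizon, which he shortens when his payoffs fall behind the value. This idea is due to Blackwell and Ferguson \cite{BF} and to Mertens and Neyman \cite{MN}, whose theorem needs a summability condition on the variation of the values. Here the horizon is reset a bounded number of times and stays of order $n$, so uniform convergence suffices.

\begin{proof}
{\it The strategy.} Let $X_m=(g_m-v(s_{m+1}))/n$, so that $|X_m|\le1/n$. Define a deficit $z_m$ as follows: $z_1=0$, and $z_{m+1}$ is the projection of $z_m-X_m$ on $[0,a^2]$. Thus
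\begin{equation}\label{z}
X_m=z_m-z_{m+1}+\rho_m-\omega_m,
\end{equation}
where $\rho_m=(X_m-z_m)^+$ and $\omega_m=(z_m-X_m-a^2)^+$. Let $\Omega_k=\sum_{m\le k}\omega_m$ be the deficit written off up to stage $k$. Put $\varphi(z)=a+z/a^3$, so that $a\le\varphi(z_m)\le2/a$.

Fix an integer $p\ge10/a^4$. Divide the $n$ stages into at most $p$ consecutive blocks of length $\ell=\lceil n/p\rceil$, the last one possibly shorter. If stage $m$ belongs to the block that starts at $m_0$, let
$$
L_m=\lceil n/\varphi(z_{m_0})\rceil+\ell-(m-m_0).
$$
This is a function of $h_m$, and $L_m-1\ge an/2$. At stage $m$ player 1 uses a mixed move that is $n^{-2}$-optimal in the one-shot game defining $V_{L_m}(s_m)=\Psi(V_{L_m-1})(s_m)$. Dividing by $L_m$ shows that, whatever $\tau$ is, the variable
$$
d_m=v_{L_m-1}(s_{m+1})-v_{L_m}(s_m)+\frac{g_m-v_{L_m-1}(s_{m+1})}{L_m}+\frac1{n^2}
$$
satisfies $\E(d_m\mid h_m)\ge0$.

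\smallskip
{\it An estimate valid on every play.} Let $\eta_n=\sup_{L\ge an/2}\|v_L-v\|$, which tends to 0, and let $k\le n$.

The differences $v_{L_m-1}(s_{m+1})-v_{L_m}(s_m)$ telescope within each block. Their sum over $m\le k$ is therefore within $2p\eta_n$ of $v(s_{k+1})-v(s)$.

Replacing $v_{L_m-1}$ by $v$ in the fraction changes $\sum_{m\le k}d_m$ by at most $2\eta_n/a$, and turns the fraction into $(n/L_m)X_m$. Since $0\le L_m-n/\varphi(z_{m_0})\le\ell+1$ and $|z_m-z_{m_0}|\le\ell/n$,
$$
\Big|\frac n{L_m}-\varphi(z_m)\Big|\le\frac{4(\ell+1)}{a^2n}+\frac{\ell}{a^3n}\le\frac{5(\ell+1)}{a^3n}.
$$
The right hand side tends to $5/(a^3p)\le a/2$, and $\sum_m|X_m|\le1$. Hence for $n$ large, independently of $k$ and of the play,
\begin{equation}\label{first}
\Big|\sum_{m\le k}d_m-v(s_{k+1})+v(s)-\sum_{m\le k}\varphi(z_m)X_m\Big|\le a .
\end{equation}

Next, (\ref{z}) gives $z_mX_m=\frac12(z_m^2-z_{m+1}^2)-a^2\omega_m+e_m$, with
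$$
e_m=\tfrac12(z_m-z_{m+1})^2+z_m\rho_m+(a^2-z_m)\omega_m .
$$
If $\rho_m>0$, then $z_m$ and $\rho_m$ are at most $1/n$. If $\omega_m>0$, then $a^2-z_m$ and $\omega_m$ are at most $1/n$. These cases are exclusive, so $0\le e_m\le2/n^2$. Therefore, for $n$ large,
$$
\Big|\sum_{m\le k}\varphi(z_m)X_m+\frac{\Omega_k}a\Big|\le a+\frac{z_{k+1}^2}{2a^3}+\frac2{a^3n}\le2a .
$$
With (\ref{first}) this yields
\begin{equation}\label{second}
\Big|v(s)+\sum_{m\le k}d_m+\frac{\Omega_k}a-v(s_{k+1})\Big|\le3a .
\end{equation}

\smallskip
{\it Conclusion.} Since $\Omega_k$ is nondecreasing, $Y_{k+1}=v(s)+\sum_{m\le k}d_m+\Omega_k/a$ is a submartingale, and (\ref{second}) gives a).

Taking expectations in (\ref{second}) for $k=n$ gives $\E\,\Omega_n\le a(1+3a)\le2a$. By (\ref{z}), $-\sum_{m=k+1}^lX_m\le a^2+\Omega_n$ for all $k\le l$. Replacing $v(s_{m+1})$ by $v(s_m)$ changes this sum by at most $1/n$. So $\E N\le a^2+2a+1/n\le3a$ for $n$ large.
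\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If {\bf Q} holds, the left inequality in (\ref{Q1}) at $t=1$, for both players, gives $\|v_n-v\|\le\eps$.

Conversely, assume regularity. Let $\eps\le1$, and take the strategy of Lemma \ref{enforce} with $a=\eps/9$. By a), $\E\,v(s_m)\ge v(s)-3a$ for all $m\le n$. With b) we obtain
\begin{equation}\label{interval}
\frac1n\,\E\sum_{m=k+1}^l\big(g_m-v(s)\big)\ge-6a,\qquad 0\le k\le l\le n .
\end{equation}
For $(k,l)=(0,n)$ the left hand side equals $\delta$. Applying (\ref{interval}) to the stages up to $[tn]$, and then to the stages after $[tn]$, gives the two inequalities of (\ref{Q1}) as soon as $1/n\le3a$.

Let $T_k=\frac1n\sum_{m\le k}(g_m-v(s_m))$. On every play $-N\le T_k\le T_n+N$ and $T_n+N\ge0$, so $\max_k|T_k|\le T_n+2N$. Since $\E\,T_n\le\delta+3a$, we get (\ref{Q2}). The argument for player 2 is symmetric.
\end{proof}

\section{Extensions}

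\subsection{Several horizons at once}
A regular game may have no uniform value, but it has one on every range of horizons of bounded ratio.

\begin{cor}\label{window}
Assume that the game is regular. Let $\eps>0$ and let $K\geq 1$ be an integer. For $n$ large enough, each player has one strategy that guarantees $v(s)$ up to $\eps$ in all the games $G_k(s)$ with $s\in S$ and $n\le k\le Kn$.
\end{cor}

\begin{proof}
Use the left inequality in (\ref{Q1}) with horizon $Kn$, precision $\eps/K$ and $t=k/(Kn)$.
\end{proof}

No prescribed growth of $K$ is possible. The following example is in the spirit of \cite{MS}.

\begin{prop}
For every sequence $K_n\to\infty$ there is a regular dynamic programming problem with the following property. For infinitely many $n$ there is a state $s$ with $v(s)\ge3/4$ from which every play has an average payoff at most $1/2$ at some horizon in $[n,K_nn]$.
\end{prop}

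\begin{proof}
For each integer $j\ge8$ choose $n=n_j\ge j$ with $K_n\ge2(2j+2)^j$, and an integer $T>jK_nn$. A state of the finite problem $\Gamma_j$ consists of a price $c\in\{0,1/j,\dots,1\}$, a stock $b\in\{0,\dots,T\}$ and the last move. There are two moves.
\begin{itemize}
\item {\it Store} pays 0 and raises the stock to $\min(b+j,T)$. If the last move was a sale, it also lowers the price to $(c-1/j)^+$.
\item {\it Sell} is available if $b\ge1$. It pays $c$ and lowers the stock by 1, except that a full stock $T$ stays full.
\end{itemize}
Storing for $\lceil r/j\rceil$ stages and then selling shows that $c-2/j-1/r\le v_r\le c$. Each $\Gamma_j$ is finite, hence regular, and $\|v_r-v\|\le2/j+1/r$ on it. So the disjoint union of the $\Gamma_j$ is regular.

Start in $\Gamma_j$ with price 1, stock 0 and last move {\it store}. There $v\ge3/4$. Suppose that a play has an average above $1/2$ at all horizons in $[n,K_nn]$. Let $t_i$ be the last stage of its $i$-th run of sales, with $t_0=0$.

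We claim that $t_i\le u_i:=n(2j+2)^i$ for $i\le j$. If this holds for some $i<j$, the next run of storage ends before stage $2u_i$, since otherwise the average at that stage is at most $1/2$. The stock is then below $2ju_i<T$, so $t_{i+1}\le2u_i+2ju_i=u_{i+1}$.

After stage $t_j$ all payoffs are 0. The average at stage $2u_j\le K_nn$ is thus at most $1/2$, a contradiction.
\end{proof}

\subsection{Discounted case}
Let $\gamma_\lambda(s,\sigma,\tau)=\E^s_{\sigma,\tau}\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m$.

\begin{theo}
Assume that the game is regular and let $0<\eps\le1$. For $\lambda$ small enough, player 1 has a strategy $\sigma$ such that for all $s$, $\tau$ and $k\le\infty$,
$$
-\eps\le\E^s_{\sigma,\tau}\sum_{m=1}^k\lambda(1-\lambda)^{m-1}\big(g_m-v(s)\big)\le\gamma_\lambda(s,\sigma,\tau)-v(s)+\eps .
$$
The symmetric statement holds for player 2.
\end{theo}

\begin{proof}
Let $n=\lceil\lambda^{-1}\log(2/\eps)\rceil$ and $K=1+\log(2/\eps)$, so that $\lambda n\le K$. Use the strategy of Lemma \ref{enforce} with $a=\eps/(12K)$, extended arbitrarily after stage $n$.

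The weights are decreasing and at most $\lambda$. By (\ref{interval}) and summation by parts, the expected weighted sum over any interval contained in $[1,n]$ is at least $-6a\lambda n\ge-\eps/2$. The stages after $n$ have total weight at most $\eps/2$. So the expected weighted sum over any interval is at least $-\eps$. Apply this to the stages up to $k$ and to the stages after $k$.
\end{proof}

In particular the discounted values converge uniformly to $v$, which recovers one direction of Ziliotto's Tauberian theorem \cite{Z}.

\section{Arbitrary pairs of strategies in finite games}

\subsection{The exact tolerance}
Let $(\eps_n)$ be a sequence of nonnegative numbers. Say that a regular game satisfies ${\bf P}(\eps_n)$ if
$$
\sup\Big|\frac1n\,\E^s_{\sigma,\tau}\sum_{m=1}^{[tn]}g_m-tv(s)\Big|\longrightarrow0\qquad(n\to\infty),
$$
where the supremum is over $s\in S$, $t\in[0,1]$ and {\it all} pairs $(\sigma,\tau)$ of $\eps_n$-optimal strategies in $G_n(s)$. With countably many states even ${\bf P}(0)$ can fail \cite[Section 5.3]{SVV}. From now on the sets of states and moves are finite.

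Say that a finite game has {\bf order} $M$, a positive integer, if there are $v,c_1,\dots,c_{M-1}\in\mathbb R^S$ such that
\begin{equation}\label{BK}
\|V_n-W(n)\|=O(\log n),\qquad\text{where}\quad W(r)=rv+\sum_{e=1}^{M-1}c_e\,r^{e/M}.
\end{equation}
Bewley and Kohlberg \cite{BK} proved that every finite game satisfies (\ref{BK}) for some $M$.

\begin{theo}\label{tol}
Let $M\ge1$. Property ${\bf P}(\eps_n)$ holds in all finite games of order $M$ if and only if
$$
n\eps_n=o\big(n^{1/(2M)}\big).
$$
Consequently it holds in all finite games if and only if $n\eps_n=o(n^\beta)$ for every $\beta>0$.

Moreover, for each finite game of order $M$ there is a constant $C$ such that for all $n\ge2$, $\eps\ge0$, $s\in S$, $t\in[0,1]$ and all $\eps$-optimal strategies $\sigma,\tau$ in $G_n(s)$,
\begin{equation}\label{rate}
\Big|\frac1n\,\E^s_{\sigma,\tau}\sum_{m=1}^{[tn]}g_m-tv(s)\Big|\le C\,\frac{(\log n)^2}{n^{1/M}}+C\Big(\frac{n\eps}{n^{1/(2M)}}\Big)^{2/3}.
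\end{equation}
\end{theo}

In particular $\eps_n\to0$ is not enough. For $M=1$ the counterexample below is a finite absorbing game. By contrast, in discounted finite absorbing games all asymptotically optimal {\it stationary} pairs give a constant payoff \cite[Proposition 16]{SV}.

\subsection{Proof of the upper bound}
As in \cite{COZ} and \cite{RZ}, the task is to show that $\E\,v(s_m)$ stays close to $v(s)$. In \cite{COZ} this is done using the derivative of the discounted value. We use the derivative $W'$, and bound its drift by linear algebra. The letter $C$ denotes constants that depend only on the game, or on the matrix in the next lemma.

\begin{lem}\label{smith}
Let $A(r)=rB(r^{-1/M})$, where $B$ is a finite matrix of real polynomials. There are $C$ and $r_0\geq 1$ such that for all $r\ge r_0$, $R\ge1$ and all probability vectors $x,y$,
$$
|xA'(r)y|\le C\big(R^2r^{-1-1/M}+\mu\big),
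$$
where $\mu=x\{i:|(A(r)y)_i|>R\}+y\{j:|(xA(r))_j|>R\}$.
\end{lem}

\begin{proof}
Write $\zeta=r^{-1/M}$. We first show that if $x,y$ have entries in $[0,1]$, if $\rho\ge1$, and if $\|Ay\|\le\rho$ and $\|xA\|\le\rho$, then for $r$ large
\begin{equation}\label{core}
r\,|xA'y|\le C\min(\rho,\zeta\rho^2).
\end{equation}

The ring of convergent real power series in $\zeta$ is principal, and its nonzero ideals are generated by the powers of $\zeta$. The Smith normal form of $B$ over this ring gives $A=P\Lambda Q$. Here $P$ and $Q$ are square, analytic in $\zeta$ and invertible at $\zeta=0$. The matrix $\Lambda$ is rectangular diagonal, and its nonzero entries are $\zeta^{-d_k}$ with $d_k\in\mathbb Z$. With primes denoting derivatives in $r$, we have $rP'=O(\zeta)$, $rQ'=O(\zeta)$ and
$$
r\,xA'y=x(rP'P^{-1})Ay+xA(Q^{-1}rQ')y+\sum_k\frac{d_k}M\,\zeta^{-d_k}\xi_k\eta_k ,
$$
where $\xi=xP$ and $\eta=Qy$ are bounded.

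The first two terms are $O(\zeta\rho)$. The terms with $d_k=0$ vanish, and those with $d_k\le-1$ are $O(\zeta)$. Since $\Lambda\eta=P^{-1}Ay$ and $\xi\Lambda=xAQ^{-1}$, both $\zeta^{-d_k}\eta_k$ and $\zeta^{-d_k}\xi_k$ are $O(\rho)$. So a term with $d_k\ge1$ is $O(\rho)$, and it is also $O(\zeta^{d_k}\rho^2)=O(\zeta\rho^2)$. This proves (\ref{core}). The same constants can be used for the finitely many submatrices of $A$.

Now delete the rows and columns counted in $\mu$, without renormalizing $x$ and $y$. Since $A'=O(1)$, this changes $xA'y$ by $O(\mu)$. Since $A=O(r)$, (\ref{core}) applies to the remaining submatrix, if it is nonempty, with $\rho=R+C_1r\mu$ for a constant $C_1$. If $C_1r\mu\le R$, use $\zeta\rho^2\le4\zeta R^2$. Otherwise use $\rho\le2C_1r\mu$.
\end{proof}

We apply the lemma to the matrices
$$
A_s(r)_{ij}=q(s,i,j)\cdot W(r)-W(r)(s),\qquad s\in S.
$$
Fix $n\ge2$, an initial state $s$ and $\eps$-optimal strategies $\sigma,\tau$ in $G_n(s)$. Put
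$$
K=1+2\max_{1\le r\le n}\|V_r-W(r)\|\le C\log n .
$$

Given $h_m$, let $U_m^+$ be the largest expected sum of the payoffs of stages $m,\dots,n$ that player 1 can get against the continuation of $\tau$. Let $U_m^-$ be the smallest such sum that player 2 can get against the continuation of $\sigma$. Then $U^\pm_{n+1}=0$ and
\begin{equation}\label{sandwich}
U_m^-\le V_{n-m+1}(s_m)\le U_m^+ .
\end{equation}
Let $D_m=U_m^+-U_m^-$ and $D=D_1\le\min(n,2n\eps)$.

Given $R\ge3K$, let $\theta$ be the first stage with $D_m>R/3$, and $\theta=n+1$ if there is none. For $m<n$, let $\mu_m$ be the quantity $\mu$ of Lemma \ref{smith} for $A_{s_m}(n-m)$, $x_m$ and $y_m$.

\begin{lem}\label{gap}
One has $\Pr(\theta\le n)\le3D/R$ and $\E\sum_{m<\theta\wedge n}\mu_m\le6D/R$.
\end{lem}

\begin{proof}
By the dynamic programming principle,
\begin{align*}
\alpha_m(i)&=U_m^+-\E(g_m+U_{m+1}^+\mid h_m,i_m=i)\ge0,\\
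\beta_m(j)&=\E(g_m+U_{m+1}^-\mid h_m,j_m=j)-U_m^-\ge0 .
\end{align*}
Let $\pi_m=x_m\cdot\alpha_m+y_m\cdot\beta_m$. Then $\pi_m=D_m-\E(D_{m+1}\mid h_m)$, so optional stopping gives
\begin{equation}\label{stop}
\E\Big(\sum_{m<\theta}\pi_m+D_\theta\Big)=D .
\end{equation}
The first inequality follows.

Let $m<\theta\wedge n$, $r=n-m$ and $F_m=D_\theta\mathbf 1_{\{\theta=m+1\}}$, so that $D_{m+1}\le R/3+F_m$. The number
$$
\tilde a_i=\E(g_m+V_r(s_{m+1})\mid h_m,i_m=i)-V_{r+1}(s_m)
$$
is within $K\le R/3$ of $(A_{s_m}(r)y_m)_i$, because $g$ and $V_{r+1}-V_r$ take values in $[0,1]$. By (\ref{sandwich}),
$$
-\alpha_m(i)-\E(D_{m+1}\mid h_m,i_m=i)\le\tilde a_i\le D_m\le R/3 .
$$
If $i$ is counted in $\mu_m$, then $|\tilde a_i|>2R/3$, and hence
$$
\alpha_m(i)+\E(F_m\mid h_m,i_m=i)>R/3 .
$$
The symmetric statement holds for $j$. Averaging gives $\frac R3\mu_m\le\pi_m+2\E(F_m\mid h_m)$. Sum over $m<\theta\wedge n$ and use (\ref{stop}).
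\end{proof}

\begin{proof}[Proof of (\ref{rate})]
Let $k<n$ and $r=n-k$. We claim that
\begin{equation}\label{drift}
|\E\,v(s_{k+1})-v(s)|\le C\big(K^2r^{-1/M}+D^{2/3}r^{-1/(3M)}\big).
\end{equation}
We may assume $r\ge r_0$. Note that $W'$ is bounded on $[1,\infty)$, that $W'(u)=v+O(u^{-1/M})$ and that $W''(u)=O(u^{-1-1/M})$. Let $Z_m=W'(n-m+1)(s_m)$. For $m\le k$,
$$
\E(Z_{m+1}-Z_m\mid h_m)=x_mA'_{s_m}(n-m)y_m+O\big((n-m)^{-1-1/M}\big).
$$
Sum over $m<\theta\wedge(k+1)$. Lemmas \ref{smith} and \ref{gap} give
$$
|\E\,Z_{\theta\wedge(k+1)}-Z_1|\le C\big(R^2r^{-1/M}+D/R\big).
$$
Replacing $Z_{\theta\wedge(k+1)}$ by $Z_{k+1}$ costs at most $C\Pr(\theta\le n)\le CD/R$. Replacing $W'$ by $v$ costs $O(r^{-1/M})$. The choice $R=3K+(Dr^{1/M})^{1/3}$ now proves (\ref{drift}).

Since $\alpha_m,\beta_m\ge0$, (\ref{sandwich}) gives for every $k\le n$
$$
U_1^-\le\E\Big(\sum_{m\le k}g_m+V_{n-k}(s_{k+1})\Big)\le U_1^+ .
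$$
So the middle term is within $D$ of $V_n(s)$. Also $\|V_r-rv\|\le CKn^{1-1/M}$ for all $r\le n$. Hence
$$
\Big|\E\sum_{m\le k}g_m-kv(s)\Big|\le D+CKn^{1-1/M}+(n-k)\,|\E\,v(s_{k+1})-v(s)| .
$$
By (\ref{drift}) the last term is at most $Cn\big(K^2n^{-1/M}+D^{2/3}n^{-1/(3M)}\big)$. Moreover $D\le n$ implies $D/n\le D^{2/3}n^{-1/(3M)}$. Divide by $n$, take $k=[tn]$ and use $D\le2n\eps$.
\end{proof}

\subsection{Example}
It remains to prove that the condition in Theorem \ref{tol} is necessary. It is convenient to use payoffs in $[-1,1]$.

\begin{prop}\label{example}
For each $M\ge1$ there is a finite game of order $M$, with payoffs in $[-1,1]$, and a state $o$ with $v_n(o)=0$ for all $n$, such that the following holds. For $n$ large there are in $G_n(o)$ an optimal strategy $\sigma_n$ and a $3n^{1/(2M)-1}$-optimal strategy $\tau_n$ with
$$
\limsup_{n\to\infty}\ \frac1n\,\E^o_{\sigma_n,\tau_n}\sum_{m=1}^{[n/2]}g_m\le-\frac{8^{-M}}4 .
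$$
\end{prop}

This completes the proof of Theorem \ref{tol}. Indeed, suppose that $n\eps_n\ge3c\,n^{1/(2M)}$ for infinitely many $n$, with $0<c\le1/2$. Then the game with payoffs $\frac12+cg$ has order $M$ and violates ${\bf P}(\eps_n)$.

In the construction, the option for each player to stop the game comes from \cite[Section 5.3]{SVV}. The triangular pattern of the levels is similar to that of the Purgatory games in \cite{HIM}.

\begin{proof}
{\it The game.} The states are $o$, an absorbing state $0^*$ with payoff 0, and the levels $1,\dots,M$. At every level the payoff is 1. Level $M$ is absorbing. At level $l<M$ the players choose $i,j\in\{0,\dots,l\}$, and the next state is $o$ if $i=j$, level $l$ if $i<j$, and level $l+1$ if $i>j$.

At $o$ the payoff and the next state are as follows, an entry $0^*$ meaning payoff 0 and a move to $0^*$.
$$
\begin{array}{c|c|c|c|c|}
 &0&1&\text{pay}&\text{quit}\\ \hline
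0&1,\ o&1,\ o&0^*&0^*\\ \hline
1&1,\ o&1,\ \text{level }1&0^*&0^*\\ \hline
\text{pay}&0^*&0^*&-1,\ o&0^*\\ \hline
\text{quit}&0^*&0^*&0^*&0^*\\ \hline
\end{array}
$$
Each player can quit, so $V_r(o)=0$. Also $V_r(M)=r$, and $V_r(l)\ge1$ at every level for $r\ge1$.

\smallskip
{\it The values.} Let $w$ be a function on the states that is positive at the levels and zero elsewhere. For $l<M$ put $p=w(l)/w(l+1)$ and $H=1+p+\dots+p^l$. In the one-shot game defining $\Psi(w)(l)$, the mixed moves
\begin{equation}\label{equal}
x(i)=p^i/H,\qquad y(j)=p^{l-j}/H
\end{equation}
make the opponent indifferent, since $w(l+1)y(i)=w(l)y(i+1)$ and $w(l)x(j)=w(l+1)x(j+1)$. Evaluating row 0 gives
\begin{equation}\label{level}
\Psi(w)(l)=w(l)+1-w(l)p^l/H .
\end{equation}

We look for an approximate solution of the recursion of the form $w_r(l)=r^{l/M}f_l(\zeta)$. Here $\zeta=r^{-1/M}$, the $f_l$ are polynomials with $f_l(0)=1$, and $f_M=1$. Then $p=\zeta f_l/f_{l+1}$, and the equation $\frac{d}{dr}w_r(l)=1-w_r(l)p^l/H$ reads
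$$
f_l^{\,l+1}=f_{l+1}^{\,l}\,(1+p+\dots+p^l)\Big(1-\frac{\zeta^{M-l}}M\Big(lf_l-\zeta\frac{df_l}{d\zeta}\Big)\Big).
$$
Suppose $f_{l+1}$ is known, and compare the coefficients of $\zeta^e$ for $e\ge1$. On the left we find $l+1$ times the $e$-th coefficient of $f_l$, plus a function of its earlier coefficients. On the right only earlier coefficients of $f_l$ occur. So the equation can be solved modulo $\zeta^M$, successively for $l=M-1,\dots,1$.

Since $\zeta^M=1/r$ and $\frac{d^2}{dr^2}w_r=O(1/r)$, (\ref{level}) gives $\|\Psi(w_r)-w_{r+1}\|=O(1/r)$ for $r$ large. As $\Psi$ is nonexpansive, $\|V_r-w_r\|=O(\log r)$. Thus the game has order $M$, and
\begin{equation}\label{asym}
V_r(l)\sim r^{l/M},\qquad l=1,\dots,M .
\end{equation}

\smallskip
{\it The strategies.} The players keep a common account $b_m$, with $b_1=0$. At stage $n$ they quit if the state is $o$. At a stage $m<n$, with $r=n-m$ and $c=\sqrt{V_r(1)}\ge1$, they play as follows.
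\begin{itemize}
\item At a level $l<M$ they use (\ref{equal}) with $w=V_r$.
\item At $o$ with $b_m\ge1$ (a {\it payment stage}) each plays ``pay''. If both do so, $b_{m+1}=b_m-1$.
\item At $o$ with $b_m<1$ (a {\it lottery stage}) each plays 1 with probability $1/c$ and 0 otherwise. If $i_m,j_m\in\{0,1\}$, then $b_{m+1}=b_m+c(i_m+j_m)$.
\end{itemize}
In all other cases the account is unchanged. By (\ref{asym}), for $n$ large, $0\le b_m\le3n^{1/(2M)}$ on every play.

Suppose that at least one player follows these rules. We claim that
$$
g_m+V_{n-m}(s_{m+1})-V_{n-m+1}(s_m)-(b_{m+1}-b_m)
$$
has conditional mean zero given $h_m$. At a level $l<M$ with $m<n$, this is the indifference property of (\ref{equal}). At a lottery stage with $i_m,j_m\in\{0,1\}$, the expression equals
$$
1+c^2i_mj_m-c(i_m+j_m)=(1-ci_m)(1-cj_m),
$$
and the factor of the player who follows the rules has mean zero, whatever the other's move. In all remaining cases the expression is zero. Summing over $m\le k$ gives
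\begin{equation}\label{account}
\E\sum_{m\le k}g_m=\E\,b_{k+1}-\E\,V_{n-k}(s_{k+1}),\qquad k\le n .
\end{equation}
For $k=n$ the right hand side lies in $[0,3n^{1/(2M)}]$. This proves the optimality assertions.

\smallskip
{\it The payoff in the first half.} Let both players follow the rules and let $k=[n/2]$. Among the first $k$ stages, let $N_0$, $N_1$ and $N_2$ be the expected numbers of lottery stages, payment stages and stages spent at a level. They add up to $k$.

We have $0\le\E\,b_{k+1}=2N_0-N_1$. By (\ref{account}), $N_0-N_1+N_2\le2N_0-N_1$. So $N_1\le2N_0$ and $N_2\le N_0$, whence $N_0\ge k/4$.

Let $\kappa=n^{-1/M}/8$. Put $\psi(l)=\kappa^{M-l}$ at the levels and $\psi=0$ elsewhere. By (\ref{asym}), for $n$ large and $m\le k$ we have $c^2\le2n^{1/M}$, and $p\ge4\kappa$ at each level $l<M$.

At such a level the play returns to $o$ with probability $\pi=(l+1)p^l/H^2$. It goes up with probability at least $lp^{l+1}/H^2\ge2\kappa\pi$. The expected increment of $\psi$ is thus at least
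$$
\pi\,\psi(l)\,\big(2\kappa(1/\kappa-1)-1\big)\ge0 .
$$
At a lottery stage the expected increment is $\kappa^{M-1}/c^2\ge4\cdot8^{-M}/n$. At the other stages it is zero. Hence $\E\,\psi(s_{k+1})\ge8^{-M}k/n$.

Since $\psi\le\kappa$ outside level $M$, we get $\Pr(s_{k+1}=M)\ge8^{-M}k/n-\kappa$. Finally (\ref{account}) gives
$$
\frac1n\,\E\sum_{m\le k}g_m\le3n^{1/(2M)-1}-\frac{n-k}n\Big(8^{-M}\frac kn-\kappa\Big),
$$
and the right hand side tends to $-8^{-M}/4$.
\end{proof}

\subsection{Open questions}
Theorem \ref{tol} is exact for the class of games of order $M$, but a particular game may tolerate more. For instance, with one player any $\eps_n\to0$ will do. We do not know how to compute the tolerance of a given finite game. We also do not know for which signals on the moves, short of the observation of the payoffs, regularity still implies {\bf Q}.

\end{document}
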